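# OPEN SETS OF UNSTABLE INEQUALITY SYSTEMS IN BANACH SPACES AND THE FAILURE OF GENERIC TRANSVERSALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, in infinite dimensions, an abstract inequality system $F\ge_K0$ cannot always be made stable by a small smooth perturbation. The first example consists of a box constraint and one quadratic inequality in $L^2(0,1)$. Every system close to it in the $C^2$ norm has infinitely many solutions at which Robinson's condition, the Lipschitz-like property and the local error bound all fail. The second example is a polynomial of degree four on a separable reflexive Banach space. Every function close to it in the $C^4$ norm on a fixed ball has all numbers in $[1,2]$ as critical values. Thus Sard's theorem fails on an open set of functions, and Thom's transversality theorem is false on this space. For the associated scalar constraint, no constraint qualification can be obtained at all solutions by a $C^4$-small perturbation. Nonpolynomial versions are given in the classes $C^{2,\alpha}$ and, on Hilbert space, $C^{1,1}$.

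**Key words.** abstract inequality, error bound, Lipschitz-like continuity, constraint qualification, Sard's theorem, transversality

**AMS subject classifications.** 90C31, 90C48, 49K40, 58K05, 46T20

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, $K\subseteq Y$ a closed convex cone, and $F$ a smooth map from an open ball of $X$ into $Y$. Writing $y\ge_K0$ for $y\in K$, we study the system

$$F(x)\ge_K0 \tag{1.1}$$

together with its perturbations

$$F(x)+E(x)\ge_K0. \tag{1.2}$$

The solution set of (1.2) is denoted by $\mathcal S(E)$. For reflexive $X$, Li and Ng [16] measure $E$ in the $C^2$ norm and give conditions at a point under which error bounds hold and $\mathcal S$ is lower semicontinuous or Lipschitz-like. When all perturbations are admitted, they assume Robinson's surjectivity condition [16, Corollary 4.14].

The usual justification for such a hypothesis is that its failure is an accident, which a small change of the data removes. This leads to the following question.

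**(Q)** *Given $F$, are there arbitrarily small $E$ such that $\mathcal S$ is Lipschitz-like around $(E,x)$ for every $x\in\mathcal S(E)$? Can one at least obtain a local error bound at every solution?*

For $Y=\mathbb R$ and $K=\{0\}$, the first part asks whether the functions having $0$ as a regular value are dense. This is the simplest case of Thom's transversality theorem [23]. Earlier work bearing on (Q) falls into four groups.

- *Finite dimensions.* For finitely many smooth constraints on $\mathbb R^n$, Sard's theorem gives a positive answer; see [22] and, for semialgebraic data, [6]. Semi-infinite systems are treated in [12].
- *Fredholm maps.* The Sard–Smale theorem [21] gives a positive answer for sufficiently smooth Fredholm equations on separable spaces.
- *Uniform approximation.* On separable infinite-dimensional Hilbert space, every continuous function is a uniform limit of smooth functions whose critical values form a null set [9], and even of smooth functions without critical points [2]. Extensions to Banach spaces and vector-valued maps are in [3, 4]. These approximations do not control second derivatives.
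- *Counterexamples to Sard's theorem.* Kupka [13] found a smooth function on $\ell_2$ with an interval of critical values. Polynomial examples appear in [5, 14], and a sub-Riemannian endpoint map without regular values appears in [15]. These results concern individual maps and exclude only constant perturbations. The standard cubic example is destroyed by arbitrarily small quadratic ones (Example 4.1).

We answer both parts of (Q) in the negative. To our knowledge, the examples below are the first in which the failure of Sard's theorem is shown to survive every small smooth perturbation.

- *Hilbert space and the $C^2$ norm* (Theorem 3.2). In $L^2(0,1)$, consider
$$|x|\le1\ \text{ a.e.},\qquad \int_0^1(x^2+x)\ge1, \tag{1.3}$$
written in the conic form (3.1). Every $C^2$-small perturbation of this system has infinitely many solutions without a local error bound. The same can happen for a cone with nonempty interior (Corollary 4.6).
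- *One polynomial constraint and the $C^4$ norm* (Theorem 4.3, Corollary 4.5). There is a quartic polynomial $f$ on a separable reflexive space such that every $g$ that is $C^4$-close to $f$ on a fixed ball has each $c\in[1,2]$ as a critical value. Moreover, some convex $C^1$ objective has a minimizer subject to $g\le c$ at which no Lagrange multiplier exists.

The conclusions remain valid in every finer topology, including the Whitney $C^\infty$ topology. We do not decide (Q) for finitely many $C^2$ constraints on Hilbert space.

Both examples exploit the freedom to change a stationary value by an arbitrarily small amount, by switching a small part of the variable between two states. A small perturbation can offset only a small fraction of each switch, at every scale. The outcome is analogous to Newhouse's persistent tangencies [18].

The tools are classical. Section 3 uses needle variations and Ekeland's principle on a space of controls, as in [10]. Section 4 uses Rosenthal's spaces [20], averaging to extract the diagonal of a polynomial (cf. [1]), a splitting of Brezis–Lieb type [8], and minimization under auxiliary constraints that turn out to be inactive, a device familiar from [17].

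## 2. Preliminaries

The open ball with center $x$ and radius $r$ is $\mathbb B(x,r)$, and $\mathrm d(x,D)$ is the distance from $x$ to $D$. For a map $E$ on a ball, $\|E\|_{C^k}$ is the largest of the supremum norms of $E,E',\dots,E^{(k)}$. For $k=2$ this is equivalent to the norm (4.3) of [16]. For $0<\alpha\le1$, $\|E\|_{C^{k,\alpha}}$ is the maximum of $\|E\|_{C^k}$ and the $\alpha$-Hölder constant of $E^{(k)}$. In particular, $\|E\|_{C^{k,1}}\le\|E\|_{C^{k+1}}$.

Let $G:=F+E$ be $C^1$ and let $\bar x\in\mathcal S(E)$. A *local error bound of order $\theta$* at $\bar x$ is an estimate

$$\mathrm d(x,\mathcal S(E))\le\tau\,\mathrm d(G(x),K)^\theta\quad\text{for all }x\text{ near }\bar x. \tag{2.1}$$

If no order is mentioned, $\theta=1$. The map $\mathcal S$ is *Lipschitz-like* around $(E,\bar x)$ if, for some $\ell$, one has $\mathrm d(x,\mathcal S(E_2))\le\ell\|E_1-E_2\|$ for all $E_1,E_2$ near $E$ and all $x\in\mathcal S(E_1)$ near $\bar x$. *Robinson's condition* is

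$$0\in\operatorname{int}\big(G(\bar x)+G'(\bar x)X-K\big). \tag{2.2}$$

It follows from the condition $G'(\bar x)X-K=Y$ used in [16]. Robinson's theorem states that (2.2) implies (2.1) with $\theta=1$; see [19] or [7, Theorem 2.87].

**Definition 2.1.** *A solution $\bar x$ of (1.2) is called singular if there are $M>0$ and points $x_j\to\bar x$ outside $\mathcal S(E)$ such that*

$$\mathrm d(G(x_j),K)\le M\,\mathrm d(x_j,\mathcal S(E))^2\quad\text{for all }j.$$

**Proposition 2.2.** *Let $\bar x$ be a singular solution of (1.2). Then there is no local error bound of order $\theta>1/2$ at $\bar x$, condition (2.2) fails, and $\mathcal S$ is not Lipschitz-like around $(E,\bar x)$.*

*Proof.* The numbers $d_j:=\mathrm d(x_j,\mathcal S(E))$ are positive and tend to $0$. Estimate (2.1) would give $d_j\le\tau M^\theta d_j^{2\theta}$, which is impossible for $\theta>1/2$. Hence (2.2) fails by Robinson's theorem.

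Next choose $y_j\in Y$ with $G(x_j)+y_j\in K$ and $\|y_j\|\le2Md_j^2$. Then $x_j\in\mathcal S(E+y_j)$. The Lipschitz-like property would give $d_j\le2\ell Md_j^2$ for large $j$, which is again impossible. ∎

We use Ekeland's principle in the following form [10, 11].

**Lemma 2.3.** *Let $e$ be a bounded continuous function on a complete metric space $(Z,\rho)$, and let $u_1\in Z$ and $\eta>0$. Then there is $u\in Z$ such that*

$$\eta\rho(u,u_1)\le e(u)-e(u_1)\qquad\text{and}\qquad e(v)\le e(u)+\eta\rho(u,v)\quad\text{for all }v\in Z.$$

The next lemma reduces a perturbation of a whole system to a perturbation of its last component.

**Lemma 2.4.** *Let $H$ be a Hilbert space, $K\subseteq Y:=H\times\mathbb R\times\mathbb R$ a closed convex cone, and $q$ a continuous real polynomial on $H$. Let $r,\delta>0$, and put $F(x):=(x,1,q(x))$ on $\mathbb B(0,r+2)$. Then there is $\varepsilon>0$ with the following property. If $\|E\|_{C^2}<\varepsilon$, then there are a function $e$ on $\mathbb B(0,r)$ with $\|e\|_{C^2}\le\delta$ and an injective map $\Psi:\mathbb B(0,r)\to\mathbb B(0,r+2)$ that takes singular solutions of*

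$$(u,1,q(u)+e(u))\ge_K0 \tag{2.3}$$

*to singular solutions of (1.2).*

*Proof.* Write $E=(E_1,E_2,E_3)$ and set

$$\Phi(x):=\frac{x+E_1(x)}{1+E_2(x)},\qquad \tilde q(x):=\frac{q(x)+E_3(x)}{1+E_2(x)}.$$

The $C^2$ norms of $\Phi-\mathrm{id}$ and $\tilde q-q$ are $O(\varepsilon)$. Take $\varepsilon$ so small that $\|\Phi-\mathrm{id}\|_{C^2}\le1/2$ and $|E_2|\le1/2$. Then $\Phi$ is a bi-Lipschitz $C^2$ diffeomorphism onto an open set. This set contains $\mathbb B(0,r)$, because for $\|u\|<r$ the map $x\mapsto u+x-\Phi(x)$ is a contraction of the closed ball of radius $r+1$.

Let $\Psi$ be the restriction of $\Phi^{-1}$ to $\mathbb B(0,r)$. From

$$\Psi'=(\Phi'\circ\Psi)^{-1},\qquad \Psi''=-\Psi'\,(\Phi''\circ\Psi)(\Psi'\,\cdot\,,\Psi'\,\cdot\,)$$

we obtain $\|\Psi-\mathrm{id}\|_{C^2}=O(\varepsilon)$. Hence $e:=\tilde q\circ\Psi-q$ satisfies $\|e\|_{C^2}\le\delta$ for small $\varepsilon$. Finally,

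$$(F+E)(\Psi(u))=\big(1+E_2(\Psi(u))\big)\,\big(u,1,q(u)+e(u)\big).$$

Since $K$ is a cone, solutions correspond under $\Psi$, and distances to $K$ change by a factor in $[1/2,3/2]$. Since $\Psi$ is open and bi-Lipschitz, distances to the two solution sets are comparable near corresponding solutions. The assertion follows. ∎

## 3. Persistent singular solutions in Hilbert space

In this section $H:=L^2(0,1)$, and $|B|$ is the Lebesgue measure of $B\subseteq(0,1)$. Put

$$q(x):=\frac12\Big(\|x\|^2-1+\int_0^1x\Big).$$

System (1.3) is (1.1) with

$$F(x):=(x,1,q(x)),\qquad K:=\{(w,s,t)\in H\times\mathbb R\times\mathbb R:\ |w|\le s\text{ a.e.},\ t\ge0\}. \tag{3.1}$$

Let $U:=\{u\in H:|u|\le1\text{ a.e.}\}$ and $\Sigma:=\{u\in H:|u|=1\text{ a.e.}\}$. The set $\Sigma$ is complete for the metric

$$\rho(u,v):=|\{u\ne v\}|=\tfrac14\|u-v\|^2.$$

For $u\in\Sigma$, let $u^B:=u-2u\mathbf 1_B$ be the function obtained by changing the sign of $u$ on $B$. Then

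$$q(u^B)-q(u)=-\int_Bu. \tag{3.2}$$

**Lemma 3.1.** *Let $e:\mathbb B(0,2)\to\mathbb R$ satisfy $\|e\|_{C^2}\le\delta\le1/100$, and put $g:=q+e$. For every $u_0\in\Sigma$ with $\int u_0=0$ there is $u\in\Sigma$ such that*

$$g(u)=0,\qquad u\,\nabla g(u)\ge\tfrac14\ \text{ a.e.},\qquad\|u-u_0\|\le13\sqrt\delta. \tag{3.3}$$

*Proof.* Let $Z:=\{u\in\Sigma:g(u)=0\}$, a closed subset of $\Sigma$. By (3.2), $g(u_0^B)\ge0$ if $B\subseteq\{u_0=-1\}$ and $|B|=\delta$. Likewise $g(u_0^B)\le0$ if $B\subseteq\{u_0=1\}$ and $|B|=\delta$. Shrinking these two sets continuously to the empty set, we find $u_1\in Z$ with $\rho(u_0,u_1)\le\delta$.

Apply Lemma 2.3 to $e$ on $Z$ with $\eta:=1/20$. We obtain $u\in Z$ with $\rho(u,u_1)\le40\delta$ and

$$e(v)\le e(u)+\eta\rho(u,v)\quad\text{for all }v\in Z. \tag{3.4}$$

In particular, $\|u-u_0\|\le2\sqrt{41\delta}\le13\sqrt\delta$.

Put $\zeta:=\nabla e(u)$. Since $u\nabla g(u)=1+u/2+u\zeta$, it suffices to prove that $u\zeta\ge-1/4$ a.e. Suppose not. Choose a set $B\subseteq\{u\zeta<-1/4\}$ of positive measure, so small that

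$$\beta:=-\int_Bu\zeta\le\frac1{32}.$$

Then $0<|B|\le4\beta$. Switching $u$ on $B$ increases $e$. We return to the level set $Z$ by a second switch, which has little effect on $e$.

Since $g(u)=0$, we have $|\int u|\le2\delta$. Also $|\{|\zeta|>\eta\}|\le\delta^2/\eta^2\le1/25$. Hence the sets

$$T^\pm:=\{u=\pm1,\ |\zeta|\le\eta\}$$

both have measure greater than $1/4$, and they are disjoint from $B$. For $|t|\le8\beta$ choose sets $T_t$ of measure $|t|$, contained in $T^-$ for $t\ge0$ and in $T^+$ for $t\le0$, and increasing with $|t|$ on each side of $0$. Then $v_t:=u^{B\cup T_t}$ is a continuous path in $\Sigma$, and $\rho(u,v_t)\le12\beta$.

By Taylor's formula,

$$|e(v_t)-e(u)-2\beta|\le2\eta|t|+\frac\delta2\|v_t-u\|^2\le(16\eta+24\delta)\beta\le1.04\,\beta. \tag{3.5}$$

By (3.2), $q(v_t)-q(u)=t-\int_Bu$. Therefore

$$|g(v_t)-t|\le4\beta+2\beta+1.04\,\beta<8\beta.$$

Thus $g(v_t)$ has opposite signs at $t=\pm8\beta$, and $v_t\in Z$ for some $t$. For this $t$, (3.4) and (3.5) give

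$$0.96\,\beta\le e(v_t)-e(u)\le12\eta\beta=0.6\,\beta,$$

a contradiction. ∎

**Theorem 3.2.** *Let $F$ and $K$ be given by (3.1), with $F$ defined on $\mathbb B(0,4)\subseteq L^2(0,1)$. There is $\varepsilon>0$ such that, for every $E$ with $\|E\|_{C^2}<\varepsilon$, system (1.2) has infinitely many singular solutions. At each of them, Robinson's condition, the Lipschitz-like property and all local error bounds of order greater than $1/2$ fail.*

*Proof.* By Lemma 2.4 with $r=2$ and $\delta=1/400$, it suffices to treat (2.3). Its solution set is $S:=\{z\in U:g(z)\ge0\}$, where $g:=q+e$.

Apply Lemma 3.1 with $u_0$ running through the Rademacher functions of mean zero. Their mutual distances equal $\sqrt2>26\sqrt\delta$, so we obtain infinitely many points $u$ satisfying (3.3). We show that each is singular.

For $z\in U$ we have $z-u=-u|z-u|$. Since $\|g''\|\le2$, it follows from (3.3) that

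$$g(z)\le-\tfrac14\|z-u\|_{L^1}+\|z-u\|^2\quad\text{for all }z\in U. \tag{3.6}$$

The set $\{|\nabla g(u)|\le2\}$ has positive measure, because $\|\nabla g(u)\|<2$. Let $B$ be any subset of it of positive measure, and put $v:=u-\frac1{20}u\mathbf 1_B\in U$. Then

$$\mathrm d\big((v,1,g(v)),K\big)\le|g(v)|\le\frac{|B|}{10}+\frac{|B|}{400}\le|B|.$$

If $z\in U$ and $\|z-v\|\le\sqrt{|B|}/100$, then

$$\|z-u\|_{L^1}\ge\int_B|z-u|\ge0.04\,|B|,\qquad\|z-u\|^2\le0.0036\,|B|,$$

and so $g(z)<0$ by (3.6). Hence $\mathrm d(v,S)\ge\sqrt{|B|}/100$. Letting $|B|\to0$ shows that $u$ is singular. The last assertion follows from Proposition 2.2. ∎

*Remark* 3.1. (a) The unperturbed system satisfies (2.2) at every solution with $q(x)>0$. Indeed, for small $(w,s,t)$ and $h:=w-sx$,

$$F(x)+F'(x)h-(w,s,t)=\big((1-s)x,\ 1-s,\ q(x)+q'(x)h-t\big)\in K.$$

The singular solutions therefore come from tangency between the box and the sphere $\{q=0\}$.

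(b) The persistence disappears under discretization. Replace $H$ by the step functions on a fixed finite partition, and $q$ by $q-c$. If (2.2) fails at a solution $x$, separation shows that $q(x)=c$ and that $x+1/2$ is normal to the cube at $x$. Then $x$ takes only the values $-1$, $-1/2$ and $1$. So (2.2) holds at every solution for all but finitely many $c$.

## 4. Persistent critical values of a single function

Fix $p\in[2,4]$, and write $p=k+\alpha$ with $k\in\{1,2,3\}$ and $0<\alpha\le1$. The main case is $p=4$.

Let $(\mu_n)$ be a sequence in $\{2^{-j}:j=0,1,\dots\}$ that takes *each of these values infinitely often*. For a real sequence $x$ put

$$|x|_r:=\Big(\sum_n\mu_n|x_n|^r\Big)^{1/r},\qquad\|x\|:=\max\{|x|_2,|x|_p\},\qquad N(x):=|x|_2^2+|x|_p^p,$$

and let $X_p:=\{x:\|x\|<\infty\}$. This space is isomorphic to a closed subspace of $\ell_2\oplus\ell_p$, so it is separable and reflexive. For $p=2$ it is a Hilbert space, and for $p>2$ it is Rosenthal's space [20].

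The coordinate vectors $b_n$ form a Schauder basis, and $N(b_n)=2\mu_n$. A bounded sequence converges weakly if and only if it converges coordinatewise. Moreover, $|x|_r\le\|x\|$ for $2\le r\le p$.

Define

$$W(s):=s^2\Big((s-2)^2+\frac14\Big)(1+s^2)^{(p-4)/2},\qquad f(x):=\sum_n\mu_nW(x_n). \tag{4.1}$$

For $p=4$, $f$ is the continuous polynomial

$$f(x)=\sum_n\mu_n\Big(x_n^4-4x_n^3+\frac{17}4x_n^2\Big). \tag{4.2}$$

For general $p$, $f$ is of class $C^{k,\alpha}$ on bounded sets. Indeed, $W(0)=W'(0)=0$ and $|W^{(k+1)}(s)|\le C(1+|s|)^{\alpha-1}$, so $W^{(k)}$ is $\alpha$-Hölder on $\mathbb R$. Taylor's formula and Hölder's inequality then justify termwise differentiation up to order $k$ and give $\|f^{(k)}(x)-f^{(k)}(y)\|\le C'|x-y|_p^\alpha$.

We need three further properties of $W$: for some $\kappa>0$,

$$W(s)\ge2\kappa(s^2+|s|^p),\qquad W(2)\le1,\qquad\gamma:=W(1)-W(2)>0. \tag{4.3}$$

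Fix $R\ge1$ with $\kappa R^2\ge2$, and let $D$ be the closed ball of radius $R$ about $0$. Then

$$f\ge2\kappa N\ \text{ on }X_p,\qquad f(x)\ge4\ \text{ whenever }\|x\|\ge R. \tag{4.4}$$

Perturbations $e$ of $f$ are defined on $\mathbb B(0,R+1)$, and their norms are taken there.

### 4.1. Perturbations along weakly null sequences

Moving the $n$th coordinate from one well of $W$ to the other changes $f$ by an amount of order $\mu_n$, while the step has norm of order $\mu_n^{1/p}$. For $p>2$, the quadratic and cubic terms of a perturbation might seem able to overwhelm this change. The following lemma shows that they cannot do so along a weakly null sequence.

**Lemma 4.1.** *Let $d\in\{2,3\}$ with $d\le p$, and let $P$ be a homogeneous polynomial of degree $d$ on $X_p$ with $|P(h)|\le\|h\|^d$. If $h_i\rightharpoonup0$, then*

$$|P(h_i)|\le8\big(|h_i|_2^2+\|h_i\|^p\big)+o(1).$$

*Proof.* Passing to subsequences, we may assume that $|h_i|_2\to a$, $\|h_i\|\to b$ and $P(h_i)\to\omega$. We must show that $|\omega|\le8\nu$, where $\nu:=a^2+b^p$. This is clear if $\nu=0$. If $\nu>1$, then $|\omega|\le b^d\le\max\{1,b^p\}\le\nu$.

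Let $0<\nu\le1$, and put $M:=\lfloor1/\nu\rfloor\ge1/(2\nu)$. After passing to a further subsequence and changing $h_i$ by vectors tending to $0$ in norm, we may assume that the $h_i$ have disjoint supports. The three limits are unchanged, since $P$ is uniformly continuous on bounded sets.

Let $\xi_1,\dots,\xi_M$ be independent random variables, equal to $2$ with probability $1/3$ and to $-1$ with probability $2/3$. Then $\mathbb E\xi_j=0$ and $\mathbb E\xi_j^2=\mathbb E\xi_j^3=2$. Put $z_i:=\sum_{j=1}^M\xi_jh_{i+j}$. Since $d\le3$, each nondiagonal term in the multilinear expansion of $P(z_i)$ contains some $\xi_j$ exactly once. Consequently

$$\mathbb E\,P(z_i)=2\sum_{j=1}^MP(h_{i+j})\longrightarrow2M\omega.$$

On the other hand, disjointness of the supports gives, for every outcome,

$$\limsup_i\|z_i\|\le2\max\{M^{1/2}a,\ M^{1/p}b\}\le2.$$

Thus $2M|\omega|\le2^d\le8$, and $|\omega|\le4/M\le8\nu$. ∎

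**Lemma 4.2.** *There is $C_0>0$, depending only on $p$ and $R$, with the following property. If $\|e\|_{C^{k,\alpha}}\le\delta$, $x\in D$, $x+h_i\in D$ and $h_i\rightharpoonup0$, then*

$$|e(x+h_i)-e(x)|\le C_0\delta N(h_i)+o(1) \tag{4.5}$$

*and*

$$f(x+h_i)=f(x)+f(h_i)+o(1). \tag{4.6}$$

*Proof.* Expand $e$ at $x$ to order $k$. The linear term tends to $0$. The terms of degree $2$ and $3$, when present, are bounded by Lemma 4.1. The remainder is at most $\delta\|h_i\|^p$. Since $\|h_i\|\le2R$, we have $\|h_i\|^p\le(2R)^{p-2}N(h_i)$, and (4.5) follows.

Let $\Pi$ be the projection onto a finite set of coordinates. By disjointness of supports,

$$f\big(\Pi x+(I-\Pi)h_i\big)=f(\Pi x)+f\big((I-\Pi)h_i\big).$$

Now $\Pi h_i\to0$, the norm $\|x-\Pi x\|$ can be made arbitrarily small, and $f$ is Lipschitz on bounded sets. This proves (4.6). ∎

### 4.2. An interval of critical values

**Theorem 4.3.** *Let $p=k+\alpha\in[2,4]$, and let $f$ be given by (4.1) on $X_p$. There is $\delta>0$ such that the following holds whenever $\|e\|_{C^{k,\alpha}}\le\delta$. For every $c\in[1,2]$, the function $g:=f+e$ has uncountably many points $x^*\in\mathbb B(0,R)$ such that*

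$$g(x^*)=c,\qquad g'(x^*)=0,$$

*and such that $t\mapsto g(x^*+th)$ has a local minimum at $0$ for every finitely supported $h$.*

*Proof.* Choose $\delta\in(0,1/2)$ with

$$C_0\delta\le\kappa,\qquad20\,C_0\delta\le1,\qquad C_0\delta\Big(\frac{72}\kappa+16\Big)<\gamma. \tag{4.7}$$

By (4.4)–(4.7),

$$g(y^i)\ge g(y)+\kappa N(y^i-y)+o(1)\quad\text{whenever }y^i\rightharpoonup y\text{ in }D. \tag{4.8}$$

In particular, $g$ is weakly sequentially lower semicontinuous on $D$.

For a set $A$ of indices put

$$\Omega(A):=\{x\in D:\ x_n\ge1\text{ for all }n\in A\},\qquad v(A):=\inf_{\Omega(A)}g.$$

The set $\Omega(A)$ is weakly compact, so the infimum is attained if $\Omega(A)\ne\emptyset$. Fix $c\in[1,2]$, and note that $v(\emptyset)\le g(0)<c$.

*Step* 1: *adding one constraint.* Let $A$ be finite with $\Delta:=c-v(A)>0$. Since $\Delta\le2+\delta<4$, there is $m=2^{-j}$ with $j\ge0$ and

$$\Delta/8<m\le\Delta/4. \tag{4.9}$$

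Let $I:=\{n\notin A:\mu_n=m\}$, an infinite set. We claim that all but finitely many $n\in I$ have these two properties:

(a) $v(A\cup\{n\})<c$;

(b) if $y\in\Omega(A)$, $g(y)\le c$ and $y_n=1$, then $y+b_n\in D$ and $g(y+b_n)<g(y)$.

To prove (a), let $x$ minimize $g$ on $\Omega(A)$, and put $h_n:=(2-x_n)b_n$. As $n\to\infty$ in $I$, we have $x_n\to0$ and $h_n\rightharpoonup0$. Also

$$f(h_n)\to mW(2)\le m,\qquad N(h_n)\to(4+2^p)m\le20m.$$

The proof of (4.6) uses only boundedness of the sequence, so $f(x+h_n)\le c+\delta+m+o(1)<4$ for large $n$. By (4.4), $x+h_n$ then lies in $D$, and hence in $\Omega(A\cup\{n\})$. From (4.5)–(4.7) we get

$$g(x+h_n)\le v(A)+2m+o(1).$$

Since $2m\le\Delta/2$, this proves (a).

For $y$ as in (b), we have

$$f(y+b_n)=f(y)-\gamma m<4,$$

so $y+b_n\in D$. Suppose that (b) fails for indices $n_i\to\infty$ in $I$ and points $y^i$. Then

$$e(y^i+b_{n_i})-e(y^i)\ge\gamma m. \tag{4.10}$$

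We may assume that $y^i\rightharpoonup y\in\Omega(A)$. Put $h_i:=y^i-y$. Since $g(y^i)\le c$ and $g(y)\ge v(A)$, (4.8) and (4.9) give

$$\limsup_iN(h_i)\le\Delta/\kappa\le8m/\kappa.$$

The sequence $h_i+b_{n_i}$ is also weakly null, and $N(h_i+b_{n_i})\le8N(h_i)+16m$. Applying (4.5) at $y$ to both sequences, we obtain

$$\limsup_i|e(y^i+b_{n_i})-e(y^i)|\le C_0\delta\Big(\frac{72}\kappa+16\Big)m<\gamma m.$$

This contradicts (4.10) and proves the claim.

*Step* 2: *reaching the level $c$.* Let $z^0,z^1,\dots$ be any sequence in $X_p$. Start with $A_0:=\emptyset$. Given a finite $A_l$ with $v(A_l)<c$, use Step 1 to choose an index $n_l$ satisfying (a), (b) and $z^l_{n_l}<1$. The last requirement excludes only finitely many indices of a given weight. Put $A_{l+1}:=A_l\cup\{n_l\}$ and $A_\infty:=\bigcup_lA_l$.

Each $\Omega(A_l)$ is nonempty, so $\sum_l\mu_{n_l}\le R^2$. By (4.9),

$$0<c-v(A_l)<8\mu_{n_l}\longrightarrow0.$$

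It follows that $g\ge c$ on $\Omega(A_\infty)$. Choose a minimizer of $g$ on each $\Omega(A_l)$, and let $x^*$ be the weak limit of a subsequence of these minimizers. Then $x^*\in\Omega(A_\infty)$ and $g(x^*)\le c$. Hence

$$g(x^*)=c=\min_{\Omega(A_\infty)}g. \tag{4.11}$$

*Step* 3: *no constraint is active.* Since $f(x^*)\le c+\delta<4$, we have $\|x^*\|<R$. Suppose that $x^*_{n_l}=1$ for some $l$. Property (b), applied to $A_l$ and $y=x^*$, gives $x^*+b_{n_l}\in\Omega(A_\infty)$ and $g(x^*+b_{n_l})<c$. This contradicts (4.11). Thus $x^*_n>1$ for every $n\in A_\infty$.

If $h$ is finitely supported, then $x^*+th\in\Omega(A_\infty)$ for all small $|t|$. So $t\mapsto g(x^*+th)$ has a local minimum at $0$, and $g'(x^*)h=0$. Such $h$ are dense, and therefore $g'(x^*)=0$.

Finally, $x^*\ne z^l$ for every $l$, because $z^l_{n_l}<1<x^*_{n_l}$. As the sequence $(z^l)$ was arbitrary, there are uncountably many points with the stated properties. ∎

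### 4.3. Consequences for stability

**Corollary 4.4.** *In the setting of Theorem 4.3, each point $x^*$ given there is a singular solution of the inequality $g\le c$ and of the equation $g=c$.*

*Proof.* We have $W''(0)=17/2$, and $x^*_n\to0$ along the indices with $\mu_n=1$. Fix such an index $n$ with $W''(x_n^*)>8$, and note that $\|b_n\|=1$. Let $L\ge1$ be a Lipschitz constant of $g'$ on $D$. Since $e'$ is $\delta$-Lipschitz and $g'(x^*)=0$,

$$t^2\le g(x^*+tb_n)-c\le Lt^2\quad\text{for all small }t>0. \tag{4.12}$$

On $\mathbb B(x^*,2t)$ we have $\|g'\|\le2Lt$. Hence every $z$ with $g(z)\le c$ is at distance at least $t/(2L)$ from $x^*+tb_n$. Together with (4.12), this proves both assertions. ∎

**Corollary 4.5.** *Let $f$ be the quartic polynomial (4.2) on $X_4$. There is $\delta>0$ such that the following assertions hold for every $c\in[1,2]$ and every $g$ with $\|g-f\|_{C^4}\le\delta$ on $\mathbb B(0,R+1)$.*

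(i) *The number $c$ is a critical value of $g$. In particular, $f$ is not a limit, in this norm or in the Whitney $C^\infty$ topology, of functions transversal to $\{c\}$.*

(ii) *There are a convex $C^1$ function $\varphi$ on $X_4$ and a minimizer $x^*$ of $\varphi$ on $\{g\le c\}$ such that $\varphi'(x^*)+\lambda g'(x^*)\ne0$ for all $\lambda\in\mathbb R$.*

*Proof.* Assertion (i) follows from Theorem 4.3 with $p=4$.

For (ii), take $x^*$ from that theorem and put $Q:=g''(x^*)$. Then $Q(h,h)\ge0$ for finitely supported $h$, and hence for all $h$. By (4.12), $Q(b_n,b_n)>0$ for some $n$, so $\ell:=Q(b_n,\cdot)$ is a nonzero functional.

If $g(x^*+h)\le c$, Taylor's formula gives $Q(h,h)\le C\|h\|^3$. By the Cauchy–Schwarz inequality for $Q$, there is $C_1$ such that

$$|\ell(h)|\le C_1\|h\|^{3/2}\quad\text{whenever }g(x^*+h)\le c.$$

Define

$$\varphi(x^*+h):=\ell(h)+C_1\big(|h|_2^4+|h|_4^4\big)^{3/8}.$$

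The last term is a multiple of the power $3/2$ of an equivalent norm that is smooth away from $0$. Thus $\varphi$ is convex and $C^1$. It is nonnegative on $\{g\le c\}$ and vanishes at $x^*$. Finally, $\varphi'(x^*)=\ell\ne0$, while $g'(x^*)=0$. ∎

By (ii), every condition on the constraint that guarantees Lagrange multipliers fails at some feasible point of every system near $f\le c$.

The cone in Theorem 3.2 has empty interior. The case $p=2$ shows that this is not essential.

**Corollary 4.6.** *There are a separable Hilbert space $H$, a closed convex cone $K\subseteq H\times\mathbb R\times\mathbb R$ with nonempty interior, a quadratic map $F$ on a ball of $H$, and $\varepsilon>0$ such that (1.2) has uncountably many singular solutions whenever $\|E\|_{C^2}<\varepsilon$.*

*Proof.* Take $H:=X_2$ and $f$ as in (4.1). Since $W''$ is bounded, $f'$ has a global Lipschitz constant $L$. Hence $\psi:=f+\frac L2\|\cdot\|^2$ is convex and continuous. Let

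$$K:=\operatorname{cl}\{(w,s,t):\ s>0,\ s\psi(w/s)\le t\},\qquad q:=1+\tfrac L2\|\cdot\|^2,$$

and put $F(x):=(x,1,q(x))$ on $\mathbb B(0,R+3)$. Then $K$ is a closed convex cone with nonempty interior.

System (2.3) is equivalent to $f(u)-e(u)\le1$, and

$$\mathrm d\big((u,1,q(u)+e(u)),K\big)\le\max\{f(u)-e(u)-1,\ 0\}.$$

By Theorem 4.3 and Corollary 4.4, it has uncountably many singular solutions if $\|e\|_{C^2}\le\delta$. Lemma 2.4 with $r=R+1$ completes the proof. ∎

*Remark* 4.1. For each $0<\alpha\le1$, Theorem 4.3 gives a scalar function of class $C^{2,\alpha}$ on $X_{2+\alpha}$ whose interval of critical values persists in the $C^{2,\alpha}$ norm. On Hilbert space it gives only a $C^{1,1}$ function. The argument does not determine whether the $C^\infty$ functions on $\ell_2$ having $0$ as a regular value are dense among all $C^\infty$ functions in the $C^k$ norm on a ball, for any $k\ge2$.

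The final example shows why the classical counterexample does not answer (Q).

*Example* 4.1. On $\ell_2$, consider the cubic of Kupka type (cf. [5, 13, 14])

$$f_0(x):=\sum_{n\ge1}\big(3\cdot2^{-n/3}x_n^2-2x_n^3\big).$$

Its critical points are given by $x_n\in\{0,2^{-n/3}\}$, so its critical values fill $[0,1]$. Deleting the quadratic terms with $n>m$ changes $f_0$ by $O(2^{-m/3})$ in every $C^k$ norm on a fixed ball, and leaves only $2^m$ critical values. Here one small perturbation removes all small scales at once. In (4.2), each scale occurs along a weakly null sequence of coordinates, and Lemma 4.2 prevents a small perturbation from removing any of them.
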